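# Lazy OCO and the Shape of the Decision Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth, strongly convex losses and an oblivious adversary, the best known regret with $S$ switches in $T$ rounds is $\widetilde O(T/S^2)$ on any decision set. We ask whether the shape of the set affects this trade-off. We define a geometric quantity, the *pinching* of a convex body, and prove that it determines the number of switches needed for a given regret, on every body and up to logarithmic factors. On polytopes, smooth bodies, $\ell_p$ balls and the spectraplex, the minimax regret is $Te^{-\Theta(S^{1/3})}+\Theta(\log T)$, so logarithmic regret takes $\Theta(\log^3T)$ switches. On a cylinder cut diagonally in half, every algorithm has regret $\Omega(T/S^2)$. Every rate $\widetilde\Theta(T/S^\kappa)$ with $\kappa>2$ occurs on some planar body.

## 1 Introduction

In lazy online convex optimization (OCO), a player chooses points of a convex set $W$ for $T$ rounds and may change her choice only $S$ times in expectation. For smooth, strongly convex losses fixed in advance, Sherman and Koren (2021) and Agarwal et al. (2023) obtain regret $\widetilde O(T/S^2)$. Sherman and Koren also prove an $\Omega(T/S^2)$ lower bound on an interval. It applies to players satisfying their Assumption 1, which roughly asks that decision distributions resemble Gaussian or uniform ones.

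Their upper bound treats all decision sets alike. This is natural, since without a switching limit the minimax regret is $\Theta(\log T)$ on every convex body. We ask: *does the shape of $W$ matter to a lazy player, and if so, which feature of it?*

It matters exponentially. Logarithmic regret on a solid cylinder takes $\Theta(\log^3T)$ switches. If the cylinder is cut diagonally in half, it takes $\widetilde\Theta(\sqrt T)$ switches on either piece.

The relevant feature is the following. Let $a\in W$, and let $n$ be an outer normal at $a$, meaning that $\langle n,w-a\rangle\le0$ for all $w\in W$. We allow $n=0$. Define
$$\phi(w)=\langle n,a-w\rangle+\tfrac12\|w-a\|^2,\qquad C_h=\{w\in W:\phi(w)\le h\}.$$
The *cap* $C_h$ consists of the $h$-optimal decisions for a quadratic loss minimized over $W$ at $a$. Let $\omega_v(h)$ be its width in the unit direction $v$. The **pinching** of $W$ is
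$$\Lambda_W(\epsilon)=\sup\ \frac{\omega_v(r)^2/r}{\omega_v(h)^2/h},\tag{1}$$
where the supremum is over all $a,n,v$ with $\|n\|\le1$ and all $\epsilon\le r\le h\le1$. Caps in the interior are balls, whose width grows as $\sqrt h$. Pinching measures how far a cap can fall behind this growth.

### 1.1 Our contributions

- *A characterization.* On every convex body, the number of switches needed for regret $\epsilon T$ is $\Omega(\Lambda_W(\epsilon))$ and $O(\Lambda_W(\epsilon)\log^4(1/\epsilon))$. Our algorithm obeys a hard switching budget, and the best decision may lie anywhere in $W$. The lower bound holds for all algorithms, even if the budget applies only in expectation.
- *The exact order on easy bodies.* Every body requires $\Omega(\log^3(1/\epsilon))$ switches, and this many suffice when the pinching is bounded. In particular, Assumption 1 cannot be removed from Sherman and Koren's lower bound on the interval.
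- *The range of rates.* We compute the pinching of the bodies in Table 1. The half-cylinder shows that $T/S^2$ is optimal, up to logarithms, on one fixed body and with no assumption on the player.

| Decision set | $\Lambda_W(\epsilon)$ | Regret with $S$ switches | Switches for $O(\log T)$ regret |
|---|---|---|---|
| Any (prior work) | | $\widetilde O(T/S^2)$ | $\widetilde O(\sqrt T)$ |
| Polytopes, smooth bodies, $\ell_p$ balls, spectraplex, products of these | $\Theta(1)$ | $Te^{-\Theta(S^{1/3})}$ | $\Theta(\log^3T)$ |
| A planar body, for each $\kappa>2$ | $\Theta(\epsilon^{-1/\kappa})$ | $\widetilde\Theta(T/S^\kappa)$ | $\widetilde\Theta(T^{1/\kappa})$ |
| Half-cylinder | $\Theta(\epsilon^{-1/2})$ | $\widetilde\Theta(T/S^2)$ | $\widetilde\Theta(\sqrt T)$ |

*Table 1. The regret column omits an additive $\log T$. Constants may depend on the body.*

Our results concern regret and switches. The algorithm uses exact barycenters and John ellipsoids, and we do not analyze its running time.

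### 1.2 Key ideas and techniques

For smooth losses, expected regret is controlled by the mean and variance of each decision. We split the desired mean into increments at dyadic scales and play a single increment, chosen at random and magnified by its inverse probability. Fine increments change often but are rarely played. The number of switches is then proportional to the quadratic variation of the cumulative gradient, summed over the scales.

This variation can be large. However, slightly overweighting the fine increments earns *negative* regret proportional to the same sum. We use these earnings to tolerate more variance later. A potential argument shows that only $O(\log T)$ such adjustments are needed.

Geometry enters because a magnified increment must still fit in $W$. The slower the caps grow, the less we can magnify, and the more often the increment must be played. Conversely, a slowly growing cap lets the adversary repeat losses while leaving the player little room to profit from them.

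For the $\log^3$ lower bound, the adversary releases one hidden random walk with $L$ different delays. The copies add coherently, so the comparator gains order $L^2$. Yet the player gains only a constant per switch. Running $L$ such phases gives the third factor.

### 1.3 Additional related work

**Limited switching.** Kalai and Vempala (2005) and Geulen et al. (2010) give lazy algorithms for experts, and Altschuler and Talwar (2018) treat hard budgets. Chen et al. (2020) study OCO against adaptive adversaries. Agarwal et al. (2024) obtain $\widetilde O(\sqrt T+\sqrt d\,T/S)$ for oblivious convex losses. For strongly convex losses, Mhaisen and Iosifidis (2026) still quote the rate $\widetilde O(T/S^2)$, and we know of no published improvement.

**Geometry.** Huang et al. (2017) show that curvature of $W$ can reduce regret for linear losses. Pinching is a different property: balls and polytopes both have bounded pinching.

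**Borrowed ideas.** Sampling one term of a telescoping sum is the randomized multilevel method of Rhee and Glynn (2015). Trading on differences between quadratic variations at dyadic scales appears in Vovk (2012). Our potential is a continuous relative of the inverse-power potentials of Audibert and Bubeck (2009). Theorem 3 adapts the repeated-loss adversary of Geulen et al. and of Sherman and Koren. Theorem 4 was suggested by the accumulation over scales in the maximal inequality of Peligrad and Utev (2005).

## 2 Preliminaries

### 2.1 Problem setup

The set $W\subset\mathbb R^d$ is compact and convex, has diameter at most $1$, and contains a ball of radius $\rho>0$. An oblivious adversary chooses losses $f_1,\dots,f_T$ that are $1$-strongly convex and $\beta$-smooth, with $\|\nabla f_t\|\le G$ on $W$. Here $\beta\ge1$ and $G\ge3$ are fixed; other normalizations follow by rescaling. The player picks $w_t\in W$ and then sees $f_t$. We write
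$$\mathcal R_T=\sum_{t}f_t(w_t)-\min_{w\in W}\sum_tf_t(w),\qquad \mathcal S_T=\sum_{t<T}\mathbf 1\{w_{t+1}\ne w_t\}.$$
An algorithm is *$S$-lazy* if $\mathbb E\mathcal S_T\le S$ on every sequence. Let $S_W(\epsilon,T)$ be the infimum of the $S\ge1$ for which some $S$-lazy algorithm guarantees $\mathbb E\mathcal R_T\le\epsilon T$. Unless stated otherwise, constants may depend on $W$, $G$ and $\beta$.

### 2.2 Basic definitions and tools

Let $\mathbb B$ be the unit ball and put $D_h=C_h-C_h$. The support function of $D_h$ is $v\mapsto\omega_v(h)$.

**Lemma 1.** Let $M\ge1$.

1. $C_h\subseteq a+\sqrt{2h}\,\mathbb B$ and $D_{Mh}\subseteq MD_h$.
2. If $\|n\|\le1$ and $h\le1$, then $D_h\supseteq\rho h\mathbb B$.
3. $1\le\Lambda_W(\epsilon)\le\min\{1/\epsilon,\ 3/(\rho\sqrt\epsilon)\}$ and $\Lambda_W(\epsilon/M)\le M\Lambda_W(\epsilon)$.
4. If $\|n\|\le M$ and $\epsilon\le r\le h\le1$, then $D_h\supseteq\sqrt{h/(rM^2\Lambda_W(\epsilon))}\;D_r$.

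*Proof.* Part 1 holds because $\phi$ is convex, vanishes at $a$, and dominates $\frac12\|w-a\|^2$. In part 2 we have $C_2=W$, so $D_h\supseteq\frac h2(W-W)$.

The ratio in (1) is at most $h/r$, and by parts 1 and 2 it is at most $8/(\rho^2h)$. It is therefore at most the geometric mean of these bounds. The last claim of part 3 follows from the bound $h/r$, after factoring the ratio at height $\epsilon$ when $r<\epsilon<h$.

For part 4, apply (1) to the normal $n/M$. Its function $\phi'$ satisfies $\phi'\le\phi\le M\phi'$, so $D_r\subseteq D'_r$ and $D'_h\subseteq MD_h$. ∎

We use two classical facts (see Schneider, 2014). By John's theorem, an origin-symmetric convex body $D$ satisfies $A\mathbb B\subseteq D\subseteq\sqrt d\,A\mathbb B$ for some linear map $A$. By the Minkowski–Radon inequality, a convex body $C$ with centroid $c$ contains $c+\frac1{d+1}(C-C)$.

## 3 Lazy OCO on a Convex Body

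**Notation.** Fix $T\ge2$ and set
$$q=2d,\quad\eta=\frac1{200d},\quad\delta=\frac{\eta}{1200d^2},\quad\gamma=\frac{\eta\delta}{16\beta},\quad\tau_0=\lceil1/\gamma\rceil,\quad R=\tau_0+\frac{64G^2}{\delta^2}.$$
Let $\Lambda=4G^2\Lambda_W(1/T)$, and let $L=O(\log T)$ be the least positive integer with $2^L\ge200dG^2TL$. Put
$$j_0=\lceil\log_2(2d\Lambda L)\rceil,\qquad p_j=\tfrac12\min\{2^{-j},\,2^{j_0}4^{-j}\}\quad(j\ge1).$$

The algorithm maintains a quadratic *slack function* $s(w)$, which records how much more regret it can afford against $w$. Initially $s(w)=R+\frac{\tau_0}2\|w-w_0\|^2$ for some $w_0\in W$. It repeats the following epoch until the game ends.

**Algorithm 1 (one epoch).**

1. *Center.* Let $\tau$ be $\tau_0$ plus the number of rounds played. Let $a$ minimize $s$ on $W$, and set $\mu=s(a)$, $n=-\nabla s(a)/\tau$ and $r=\mu/\tau$. Caps refer to this pair $(a,n)$. Let $m$ be the barycenter of the density proportional to $s^{-q-1}$ on $W$. Choose $A$ with $A\mathbb B\subseteq D_r\subseteq\sqrt d\,A\mathbb B$.

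2. *Levels.* Set $h_j=\eta r/(Lp_j)$. Let $J$ be the largest $j>j_0$ with $h_j\le1$, or $J=j_0$ if there is none. Let $m_j=m$ for $j\le j_0$, and let $m_j$ be the centroid of $C_{h_j}$ for $j>j_0$. Set $p_0=1-\sum_{j=1}^Jp_j\ge\frac12$.

3. *Batches.* Group the rounds into batches of length $b=\lfloor\min\{\mu/R,\gamma\tau\}\rfloor$. Write $g_t=\nabla f_t(m)$. Let $z_i$ be the sum of $-A^\top g_t/(\delta\mu)$ over the first $i$ batches of the epoch.

4. *Anchors.* Set $u^0_i=0$ and $u^J_i=z_i$. For $1\le j<J$, start from $u^j_0=0$. Reset $u_i^j=z_i$ if $\|z_i-u^j_{i-1}\|\ge2^{-j}$, and otherwise keep $u^j_i=u^j_{i-1}$. Let $N_j$ count the resets.

5. *Candidates.* For batch $i+1$ and $1\le j\le J$, define
$$e^j_i=\Big(1+\frac{j-1}L\Big)(u^j_i-u^{j-1}_i),\qquad x^j=m_j+\frac\eta{p_j}Ae^j_i,\qquad x^0=m-\frac1{p_0}\sum_{j=1}^Jp_j(m_j-m).$$

6. *Play.* Level $j\ge1$ has a coin with heads probability $p_j/(p_0+\dots+p_j)$. Toss it at the start of the epoch and whenever $x^j$ changes. Play $x^j$ for the largest $j$ showing heads, or $x^0$ if there is none. Write $y_t=\sum_{j=0}^Jp_jx^j$.

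7. *Stop.* After batch $i$, if $\|z_i\|\ge1$ or $\sum_{1\le j<J}4^{-j}N_j\ge L$, end the epoch and call it *productive*. Otherwise end it if $i=N:=\lceil\gamma\tau/b\rceil$ or the game is over. Replace $s$ by
$$s^+(w)=s(w)+R+\sum_{t\in\text{epoch}}\Big(\langle g_t,w-y_t\rangle+\tfrac12\|w-m\|^2-\beta r\Big).\tag2$$

Everything except the coins is determined by the losses. In each round the coins are therefore independent, and a telescoping product shows that level $j$ is played with probability $p_j$. Hence $\mathbb Ew_t=y_t$.

**Theorem 1.** There is a constant $C$, polynomial in $d,G,\beta$ and otherwise independent of $W$, with the following property. For every integer $K\in[2,T]$, some algorithm guarantees
$$\mathcal S_T\le C\Lambda_W(1/K)\log^3K\ \text{ always},\qquad \mathbb E\mathcal R_T\le C\,\frac TK\log K.$$

*Proof.* We first take $K=T$, allowing the game to end early. We prove by induction over epochs that $\mu\ge R$.

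Suppose this holds at the start of an epoch. Then $b\ge1$ and $r\ge R/(\tau_0+T)\ge1/T$. By (2), $s$ has Hessian $\tau I$ and $\|n\|\le G+1\le2G$. Optimality of $a$ makes $n$ an outer normal, and
$$s=\mu\sigma,\qquad\text{where }\sigma=1+\phi/r.$$

We also have $J\le L$. Indeed, $2^{j_0}\le16dG^2TL$ by Lemma 1(3), and if $J>j_0$ then $2^{-J}\ge p_J\ge\eta/(LT)$. Furthermore,
$$\gamma\tau\le Nb\le2\gamma\tau,\qquad p_JN\le4R.\tag3$$
For the last bound, $h_{J+1}>1$ gives $p_J=4p_{J+1}\le\min\{r,1\}$, while $N\le4\max\{R/r,1\}$.

The next two lemmas are proved below. The second completes the induction.

**Lemma 2.** All candidates lie in $W$, and $\mathbb E\|w_t-m\|^2\le2r$.

**Lemma 3.** Let $\Psi(s)=\int_Ws^{-q}$. In every epoch, $s^+\ge R$ on $W$ and $\Psi(s^+)\le2\Psi(s)$. In a productive epoch, $\Psi(s^+)\le(1-q\eta\delta/32)\Psi(s)$.

*Number of epochs.* Each unproductive epoch except the last multiplies $\tau$ by at least $1+\gamma$, so there are $O(\log T)$ of them. Initially $\Psi\le\operatorname{vol}(W)R^{-q}$. By (2) we always have $s\le3RT$, so $\Psi\ge\operatorname{vol}(W)(3RT)^{-q}$. Lemma 3 now bounds the total number $k$ of epochs by $O(\log T)$.

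*Regret.* Smoothness, strong convexity and Lemma 2 give, for every $w\in W$,
$$\mathbb Ef_t(w_t)-f_t(w)\le\langle g_t,y_t-w\rangle+\beta r-\tfrac12\|w-m\|^2.$$
Sum over $t$ and compare with (2). The final slack is positive, so $\mathbb E\mathcal R_T\le(k+1)R+\tau_0/2=O(\log T)$.

*Switches.* A switch inside an epoch requires a retossed coin that shows heads either just before or just after the toss. Thus $\mathcal S_T\le k+2H$, where $H$ is the total number of heads.

For $1\le j<J$, the candidate $x^j$ changes at most $N_j+N_{j-1}$ times, with $N_0=0$. Only resets before the last batch matter, and these satisfy $\sum4^{-j}N_j<L$. Now $p_j$ decreases for $j\ge1$, $p_j\le2d\Lambda L\,4^{-j}$, and coin $j$ has bias at most $2p_j$. Using (3) for level $J$, the expected number of heads per epoch is at most
$$1+8d\Lambda L^2+8R.$$
Hence $\mathbb EH\le\bar H$ for some $\bar H=O(\Lambda\log^3T)$ that does not depend on the losses. We may take $\bar H\ge\log_2T$.

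The tosses are independent, so Chernoff's bound gives $\Pr(H\ge6\bar H)\le2^{-6\bar H}\le1/T$. Freeze the decision as soon as the number of heads reaches $6\bar H$. This enforces a hard budget and adds at most $G$ to the expected regret.

*General $K$.* Run the horizon-$K$ algorithm on the averages of the losses over blocks of $\lceil T/K\rceil$ rounds. A final incomplete block costs at most $G\lceil T/K\rceil$. All constants above are polynomial in $d,G,\beta$. ∎

Lemmas 2 and 3 both rely on the following properties of the center.

**Lemma 4.** Let $I_k=\int_W\sigma^{-k}$. Then $I_{q+1}\ge I_q/2$, $m\in C_r$, and $m+\frac1{16d}D_r\subseteq W$.

*Proof.* The map $w\mapsto(1-\alpha)w+\alpha a$ sends $W$ into itself. By convexity of $\sigma$,
$$I_q\ge(1-\alpha)^d\int_W\big((1-\alpha)\sigma+\alpha\big)^{-q},$$
with equality at $\alpha=0$. Differentiating there gives $q(I_q-I_{q+1})\le dI_q$, which is the first claim. Jensen's inequality then gives $\sigma(m)\le I_q/I_{q+1}\le2$, so $m\in C_r$.

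Let $\ell$ be affine and nonnegative on $W$, let $x\in C_r$, and take $\alpha=1/(8d)$. The point $w'=(1-\alpha)w+\alpha x$ satisfies $\sigma(w')\le(1+\alpha)\sigma(w)$ and $\ell(w')\ge\alpha\ell(x)$. Changing variables,
$$\ell(m)=\frac{\int_W\ell\,\sigma^{-q-1}}{I_{q+1}}\ge\alpha(1-\alpha)^d(1+\alpha)^{-q-1}\ell(x)\ge\frac{\ell(x)}{16d}.$$
Thus $\ell\big(m+\frac{x'-x}{16d}\big)\ge0$ for all $x,x'\in C_r$ and all such $\ell$. This proves the last claim. ∎

*Proof of Lemma 2.* While the epoch runs, $\|z_i-u^j_i\|\le2^{-j}$ for $0\le j\le J$. Hence $\|e^j_i\|\le6\cdot2^{-j}$.

For $1\le j\le j_0$, we get $x^j-m\in12\eta D_r\subseteq\frac1{16d}D_r$, and Lemma 4 applies.

For $j_0<j\le J$, we have $p_j\le1/(16d\Lambda L)\le\eta/L$ because $\Lambda\ge36$. So $r\le h_j\le1$. The inequality $p_j4^j\ge d\Lambda L\ge36\eta(d+1)^2\Lambda L$ rearranges to
$$\frac{6\eta2^{-j}}{p_j}\le\frac1{d+1}\sqrt{\frac{h_j}{r\Lambda}}.$$
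By Lemma 1(4), $x^j-m_j\in\frac1{d+1}D_{h_j}$. The Minkowski–Radon inequality gives $x^j\in C_{h_j}$.

For these same levels, $p_j(m_j-m)\in p_jD_{h_j}\subseteq(\eta/L)D_r$. Hence $x^0-m\in2\eta D_r$, and Lemma 4 applies to $x^0$ too.

Finally, levels $0\le j\le j_0$ satisfy $\|x^j-m\|^2\le r$. The other levels contribute at most $\sum_j8p_jh_j\le8\eta r\le r$ to the second moment. ∎

*Proof of Lemma 3.* Let $z$ be the last of the vectors $z_i$. By (3) and $\|A\|^2\le8r$,
$$Q_J:=\sum_i\|z_i-z_{i-1}\|^2\le\frac{8rG^2Nb^2}{\delta^2\mu^2}\le\frac{16G^2}{\delta^2R}\le\frac14.$$
In particular, $\|z\|\le2$.

For $1\le j<J$, sample the path $(z_i)$ at its two ends and at the resets of level $j$. Let $Q_j\ge4^{-j}N_j$ be the sum of the squared increments of the sampled path. Expanding squares gives, for $1\le j\le J$,
$$\sum_i\langle u^j_{i-1},z_i-z_{i-1}\rangle=\tfrac12(\|z\|^2-Q_j).$$
Summation by parts gives $\pi_i:=\sum_je^j_i=(1+\frac{J-1}L)z_i-\frac1L\sum_{j=1}^{J-1}u^j_i$. Therefore
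$$\Gamma:=\sum_i\langle\pi_{i-1},z_i-z_{i-1}\rangle\ge\frac12\|z\|^2+\frac1{2L}\sum_{j=1}^{J-1}4^{-j}N_j-\frac14.$$
So $\Gamma\ge\frac14$ in a productive epoch, and $\Gamma\ge-\frac14$ in every epoch.

In batch $i$ we have $y_t=m+\eta A\pi_{i-1}$. The terms of (2) thus satisfy
$$\sum_t\langle g_t,m-y_t\rangle=\eta\delta\mu\Gamma,\qquad\sum_t\beta r\le\frac{\eta\delta\mu}8,\qquad\sum_t\langle g_t,w-m\rangle=\mu\ell(w),$$
where $\ell(w)=-\delta\langle z,A^{-1}(w-m)\rangle$. Both $w$ and $m$ lie in $C_{\sigma(w)r}$. Hence $w-m\in\sigma(w)D_r$ and $|\ell(w)|\le2\delta\sqrt d\,\sigma(w)$.

Put $c=\eta\delta/8$ in a productive epoch and $c=-3\eta\delta/8$ otherwise. Then
$$s^+\ge R+s\cdot(1+\chi),\qquad\chi=\frac{\ell+c}{\sigma},\qquad|\chi|\le3\delta\sqrt d\le\frac1{4q}.$$
This proves the first two claims.

By the choice of $m$, we have $\int_W\ell\,\sigma^{-q-1}=0$. Also $(1+x)^{-q}\le1-qx+2q^2x^2$ for $|x|\le1/(4q)$. In a productive epoch, Lemma 4 therefore yields
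$$\frac{\Psi(s^+)}{\Psi(s)}\le1-qc\,\frac{I_{q+1}}{I_q}+18q^2d\delta^2\le1-\frac{q\eta\delta}{32}.\qquad∎$$

## 4 The Pinching of Specific Bodies

All bodies below are scaled to have diameter at most $1$. We call a body *smooth* if it equals $\{\psi\le0\}$ for a convex $\psi:\mathbb R^d\to\mathbb R$ that has a locally Lipschitz gradient and is negative somewhere.

**Theorem 2.**

- **(a)** Pinching is bounded for polytopes, smooth bodies, $\ell_p$ balls with $1\le p\le\infty$, the spectraplex, and finite products of these.
- **(b)** For every $\kappa>2$, some planar body has $\Lambda_W(\epsilon)=\Theta(\epsilon^{-1/\kappa})$.
- **(c)** The half-cylinder $W=\{(x,y,z):x^2+y^2\le y/2,\ 0\le z\le y\}$ has $\Lambda_W(\epsilon)=\Theta(\epsilon^{-1/2})$.

The full cylinder, with $0\le z\le\frac12$, is a product and falls under (a).

*Proof.* Fix $(a,n)$ with $\|n\|\le1$, and heights $r\le h\le1$. We repeatedly use the implication
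$$\theta(C_r-a)\subseteq O(1)D_h\quad\Longrightarrow\quad\text{the ratio in (1) is }O\big(h/(r\theta^2)\big).\tag4$$

*Polytopes.* Write $a=\sum\alpha_iv_i$ as a convex combination of the vertices, and let $a+\Delta\in C_r$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant depending only on the constraint matrix. It gives convex weights $\alpha'$ representing $a+\Delta$ with $\|\alpha'-\alpha\|_1\le H\|\Delta\|$, where $H\ge1$ depends only on $W$.

Let $\Delta_\pm=\sum(\alpha'_i-\alpha_i)_\pm(v_i-a)$, so that $\Delta=\Delta_+-\Delta_-$. Only vertices with $\alpha_i>0$ occur in $\Delta_-$, so $\langle n,\Delta_-\rangle=0$. For $\theta=\sqrt{h/r}/(2H)$ we have $\theta\|\alpha'-\alpha\|_1\le\sqrt{h/2}\le1$. Both points $a+\theta\Delta_\pm$ thus lie in $W$ and have $\phi\le\theta r+h/4\le h$. So $\theta\Delta\in D_h$, and (4) applies.

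*Smooth bodies and $\ell_p$ balls.* We use the following lemma, proved below.

**Lemma 5.** Let $W=\{\psi\le0\}$, where $\psi$ is convex and differentiable and $\psi(o)<0$ for some $o$. Put
$$B(\Delta)=\psi(a+\Delta)-\psi(a)-\langle\nabla\psi(a),\Delta\rangle,\qquad E(\Delta)=|\langle n,\Delta\rangle|+\|\Delta\|^2+\|n\|B(\Delta).$$
If $a+\Delta\in C_h$, then $E(\Delta)=O(h)$. Conversely, if $E(\Delta)=O(h)$, then $\Delta\in O(1)D_h$.

Take $a+\Delta\in C_r$ and $\theta=\sqrt{h/r}$. For a smooth body, $B(\theta\Delta)=O(\|\theta\Delta\|^2)$. For an $\ell_p$ ball with $1<p<2$, take $\psi=\|\cdot\|_p^p-\text{const}$. The standard estimate
$$B(\Delta)=\Theta\Big(\sum_i\Delta_i^2(|a_i|+|\Delta_i|)^{p-2}\Big)$$
gives $B(\theta\Delta)=O(\theta^2B(\Delta))$. In both cases $E(\theta\Delta)=O(h)$, and (4) applies. The other $\ell_p$ balls are smooth or are polytopes.

*Spectraplex.* Consider $\{X\succeq0:\operatorname{tr}X=\frac12\}$ in its affine hull. Here $\langle n,a-X\rangle=\langle P,X\rangle$, where $P=\lambda_{\max}(n)I-n\succeq0$ and $Pa=0$. Diagonalize $P$ and $a$ together, with $a_1$ the largest eigenvalue of $a$. Set
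$$t_i=\min\{\sqrt h,\,h/P_i\},\qquad b_{ij}^2=\min\{h,\,(a_i+t_i)(a_j+t_j)\}.$$
Every $X\in C_h$ has $X_{ii}\le2(a_i+t_i)$, and hence $|(X-a)_{ij}|=O(b_{ij})$.

Conversely, add a small constant multiple of $t_i$ to each diagonal entry $i>1$ of $a$, and subtract the total from the first. The new entries are $\Theta(a_i+t_i)$. Now add any traceless symmetric $Y$ with $|Y_{ij}|\le cb_{ij}$. For small $c$, the result is positive semidefinite by diagonal dominance after rescaling, and it has $\phi=O(h)$.

So up to constant factors, $D_h$ is the set of traceless symmetric $Y$ with $|Y_{ij}|\le b_{ij}$. It suffices to check that $b_{ij}^2/h$ is nondecreasing in $h$. It equals $1$ if $P_i=P_j=0$. It equals $\min\{1,(a_i+\sqrt h)/P_j\}$ if $P_i=0<P_j$. If both are positive, it equals $\min\{1,\sqrt h/P_i\}\min\{1,\sqrt h/P_j\}$.

*Products.* The caps of a product satisfy $C^1_{h/2}\times C^2_{h/2}\subseteq C_h\subseteq C^1_h\times C^2_h$. Its pinching is thus at most four times the larger pinching of the factors. This proves (a).

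*Part (b).* Let $p=2-2/\kappa\in(1,2)$. Define an even convex function $g$ with $g(0)=0$ as follows. For each $k\in\mathbb Z$, let $g'=4^{-k(p-1)}$ on $[4^{-k},2\cdot4^{-k}]$, and interpolate $g'$ linearly in the gaps. For $x>0$ we have $g'(x)=\Theta(x^{p-1})$ and, almost everywhere, $g''(x)=O(x^{p-2})$. So $g'$ is $(p-1)$-Hölder. Let $\psi(x,y)=g(x)+y^2-c$ for a small $c>0$, and let $W=\{\psi\le0\}$.

For bounded $\Delta$ we have $B(\Delta)=O(\|\Delta\|^p)$. Lemma 5 and (4), with $\theta=h^{1/p}/\sqrt r$, bound the ratio by $O(h^{1-2/p})$. The ratio is also at most $h/r$. Splitting at $h=r^{p/2}$ shows that it is $O(r^{p/2-1})=O(r^{-1/\kappa})$.

For the reverse bound, take $a=(x_0,y_0)\in\partial W$ with $x_0=4^{-k}$ small and $y_0>0$. Let $n$ be the unit normal, $v=(1,0)$, $r=x_0^2$ and $h=x_0^p$. Since $g$ is affine on $[x_0,2x_0]$, the tangent vector $\Delta$ with first coordinate $x_0$ has $E(\Delta)=O(r)$. So $\omega_v(r)=\Omega(x_0)$.

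On $C_h$, Lemma 5 gives $g(x)\le g(x_0)+g'(x_0)(x-x_0)+O(h)$, which forces $|x|=O(x_0)$. The ratio is therefore $\Omega(h/r)=\Omega(r^{-1/\kappa})$. Choose $k$ so that $r\in[\epsilon,16\epsilon]$.

*Part (c).* The upper bound is Lemma 1(3). For $\epsilon\le\frac14$, let $y_0=\sqrt\epsilon$ and choose $x_0$ with $x_0^2+y_0^2=y_0/2$. Take
$$a=(x_0,y_0,0),\quad n=(4x_0,\,4y_0-1,\,0),\quad v=(0,0,1),\quad r=y_0^2,\quad h=y_0.$$
The vertical segment of length $y_0$ above $a$ lies in $C_r$, so $\omega_v(r)\ge y_0$. Every $w=(x,y,z)\in C_h$ satisfies
$$0\le z\le y=y_0+\langle n,a-w\rangle+4\langle a,w-a\rangle\le2y_0+4\sqrt{y_0/2}\,\sqrt{2y_0}=6y_0.$$
The ratio is thus at least $h/(36r)=1/(36\sqrt\epsilon)$. ∎

*Proof of Lemma 5.* If $n\ne0$, then $\psi(a)=0$ and $n=\nu\nabla\psi(a)$. Here $\nu=\Theta(\|n\|)$, since $\|\nabla\psi\|$ is bounded above and away from zero on $\partial W$. Then
$$\nu B(\Delta)=\nu\psi(a+\Delta)-\langle n,\Delta\rangle,\tag5$$
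which gives the first claim. For $n=0$ that claim is immediate.

For the converse, suppose first that $\|n\|\le\sqrt h$. Then $a+\sqrt h(W-a)\subseteq C_{2h}$, so $D_h\supseteq\rho\sqrt h\,\mathbb B$, which suffices.

Otherwise, (5) gives $\psi(a+\Delta)\le\xi$ for some positive $\xi=O(h/\|n\|)=O(\sqrt h)$. Let $\alpha=\xi/(\xi+|\psi(o)|)$. The points $(1-\alpha)(a+\Delta)+\alpha o$ and $(1-\alpha)a+\alpha o$ lie in $W$, and both have $\phi=O(h+\alpha\|n\|+\alpha^2)=O(h)$. Their difference is $(1-\alpha)\Delta$, with $1-\alpha=\Omega(1)$. Now apply Lemma 1(1). ∎

## 5 Lower Bounds

Both lower bounds hold for all algorithms and use only losses $\frac12\|w-x_t\|^2$ with gradients of norm at most $3$. Their proofs are in Appendix A.

**Theorem 3.** If $1/T\le\epsilon\le1$, then $S_W(\epsilon,T)\ge\rho^2\Lambda_W(\epsilon)/576-1$.

**Theorem 4.** Let $S\ge1$ and $L=\lceil200S^{1/3}\rceil$. Every $S$-lazy algorithm has $\mathbb E\mathcal R_T\ge\rho^2\lfloor T/(2\cdot16^L)\rfloor$ on some loss sequence.

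Together with Theorem 1, they give the characterization.

**Corollary 5.** For every $W$ there are $c,C>0$ such that, whenever $T\ge2$ and $C\log T/T\le\epsilon\le\frac13$,
$$c\Big(\Lambda_W(\epsilon)+\log^3\frac1\epsilon\Big)\le S_W(\epsilon,T)\le C\Lambda_W\Big(\frac{\epsilon}{\log(1/\epsilon)}\Big)\log^3\frac1\epsilon\le C\Lambda_W(\epsilon)\log^4\frac1\epsilon.$$

*Proof.* By Theorem 4, regret $\epsilon T$ requires $16^{-L}\le4\epsilon/\rho^2$. Combining this with Theorem 3 and $S_W\ge1$ gives the lower bound. For the upper bounds, apply Theorem 1 with $K=\min\{T,\lceil C'\epsilon^{-1}\log(1/\epsilon)\rceil\}$ for a large constant $C'$, and use Lemma 1(3). ∎

Table 1 follows by inserting Theorem 2. The additive $\log T$ is necessary for quadratic losses even with unlimited switching (Takimoto and Warmuth, 2000). In particular, under bounded pinching the minimax regret lies between $c(\log T+Te^{-CS^{1/3}})$ and $C(\log T+Te^{-cS^{1/3}})$.

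## A Lower Bounds: Proofs

In both proofs the losses are drawn at random before play begins. Averaging then gives a fixed hard sequence.

### A.1 The pinching bound

*Proof of Theorem 3.* Fix $a,n,v,r,h$ as in (1). Call the ratio $\lambda$ and write $\omega=\omega_v$. Set
$$\nu=\frac{\rho h}{\omega(h)},\qquad k=\Big\lfloor\Big(\frac{\nu\,\omega(r)}{24r}\Big)^2\Big\rfloor=\Big\lfloor\frac{\rho^2\lambda h}{576r}\Big\rfloor.$$
Lemma 1 gives $\nu\le1$ and $k\le1/r\le T$. We may assume $k\ge1$, since otherwise $\rho^2\lambda/576<1$.

Form $k$ blocks of $b=\lfloor T/k\rfloor$ rounds. In each block, draw an independent fair sign $\zeta$ and use $f_t(w)=\frac12\|w-a-n-\nu\zeta v\|^2$. In the remaining rounds use $\zeta=0$. Measure losses relative to $a$:
$$f_t(w)-f_t(a)=\phi(w)-\nu\zeta\langle v,w-a\rangle\ge-h.$$
The inequality holds because Lemma 1(1) gives $\nu|\langle v,w-a\rangle|\le\max\{h,\phi(w)\}$.

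Let $w$ be the player's first decision in a block, and let $Y$ be $-\nu\zeta\langle v,w-a\rangle$ clipped to $[-h,h]$. Since $w$ is independent of $\zeta$, we have $\mathbb EY=0$. Her relative loss in the block is at least $bY$ if she does not switch inside it. In any case it is at least $-bh\ge bY-2bh$. In the remaining rounds it is nonnegative. Her total expected relative loss is therefore at least $-2bhS$.

Let $X$ be the sum of the signs. As comparator, take the point of $C_r$ that is extreme in direction $v$ or $-v$, according to the sign of $X$. Khintchine's inequality gives $\mathbb E|X|\ge\sqrt{k/2}$. Since $b\ge T/(2k)$, the comparator's expected relative loss is at most
$$rT-\tfrac12\nu b\,\omega(r)\,\mathbb E|X|\le rT-\frac{\nu\,\omega(r)T}{6\sqrt k}\le-3rT.$$
A regret guarantee of $\epsilon T\le rT$ thus forces $S\ge kr/h\ge\rho^2\lambda/576-1$. Take the supremum over $\lambda$. ∎

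### A.2 The cubic logarithmic bound

*Proof of Theorem 4.* It suffices to prove a bound of $b:=\lfloor T/(2\cdot16^L)\rfloor$ for scalar losses $\frac12(w-x_t)^2$, with targets and comparator in $[-1,1]$ and decisions in $\mathbb R$. To transfer it, identify $[-1,1]$ with a diameter of the inscribed ball, which scales losses by $\rho^2$. Projecting decisions onto that line increases neither loss nor switches. Assume $b\ge1$, and call $b$ consecutive rounds a *slot*.

*One phase.* Consider $M$ slots, with $M$ divisible by $4^{L+1}$, and independent fair signs $\zeta_1,\dots,\zeta_M$. For each $k\in[L]$, divide the slots into blocks of $4^k$.

Within each block, stop the walk of the signs when it reaches $\pm2^{k+1}$, and let $\zeta_i^k\in\{0,\zeta_i\}$ be the increments of the stopped walk. In the last block, set $\zeta^k_i=0$ instead. Let $\xi^k_i$ be the average of $\zeta^k$ over the block preceding that of $i$, with $\xi_i^k=0$ in the first block. Define
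$$\xi_i=\frac14\sum_{k=1}^L\xi^k_i,\qquad X=\sum_i\xi_i=\frac14\sum_{k=1}^L\sum_i\zeta^k_i.$$
Then $|\xi^k_i|\le2^{1-k}$ and $|\xi_i|\le\frac12$. Also, $\xi_i$ depends only on signs before slot $i$, and $X$ is symmetric.

By Kolmogorov's inequality, the walk in a block is stopped with probability at most $\frac14$. Put $Z=\sum_i\zeta_i$. Orthogonality of martingale differences gives
$$\mathbb E[XZ]=\frac14\sum_{k,i}\Pr(\zeta^k_i\ne0)\ge\frac{LM}8,\qquad\mathbb EX^2\le\frac{L^2M}{16}.$$
Two applications of Cauchy–Schwarz give $(\mathbb E[XZ])^2\le\mathbb E|X|\sqrt{\mathbb EX^2\,\mathbb EZ^4}$. Since $\mathbb EZ^4\le3M^2$,
$$\mathbb E|X|\ge L\sqrt M/28.\tag6$$

*The losses.* Run $L$ independent phases. Phase $j$ has $M_j=4^{L+j}$ slots and sum $X_j$. Set
$$\alpha_j=\frac{L}{28\sqrt{M_j}},\qquad c_1=0,\qquad c_{j+1}=c_j+\alpha_j\operatorname{sign}X_j,$$
so that $|c_j|\le\frac12$. Each round inherits the variables of its slot. Use $x_t=c_j+\xi_t$ in phase $j$. The comparator is $u=c_{L+1}$. In any remaining rounds use $x_t=u$, which cannot reduce the regret against $u$.

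In phase $j$ we measure losses relative to $c_j$. The decision $c_j+y$ then costs $\frac12y^2-\xi_ty$.

*The comparator.* Independence and symmetry give $\mathbb E(u-c_j)^2\le\frac43\alpha_j^2$. With (6), they also give $\mathbb E[X_j(u-c_j)]=\alpha_j\mathbb E|X_j|\ge M_j\alpha_j^2$. The comparator's expected relative loss in phase $j$ is therefore at most
$$-\tfrac13bM_j\alpha_j^2=-bL^2/2352.$$

*The player.* Within a phase, a prefix sum of $\zeta^k_t-\xi^k_t$ over rounds has two parts: the partial sum of the current block, and the unreleased part of the preceding block's sum. Each has absolute value at most $b2^{k+1}$. Over any interval of rounds in the phase, we thus have $|\sum_t(\xi^k_t-\zeta^k_t)|\le8b2^k$.

Consider such an interval on which the player holds $c_j+y$. Levels with $2^k|y|>2$ contribute at most $\frac14|y|\sum2^{1-k}\le\frac12y^2$ to $\xi_ty$ in each round. The other levels satisfy $\frac14|y|\sum8b2^k\le8b$. Summing over the interval,
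$$\sum_t\Big(\xi_ty-\tfrac12y^2\Big)\le8b+\frac14\sum_t\sum_{k=1}^Ly\,\mathbf 1\{2^k|y|\le2\}\,\zeta^k_t.$$

Apply this to the maximal intervals of constant play within phases, of which there are at most $\mathcal S_T+L$. The last terms combine into a sum over all rounds of the phases. Each summand has mean zero: the decision and $c_j$ are determined by the player's randomness and the signs of earlier slots, and given these, $\zeta^k_t$ has mean zero. Her expected relative loss is therefore at least $-8b(S+L)$. Altogether,
$$\mathbb E\mathcal R_T\ge b\Big(\frac{L^3}{2352}-8S-8L\Big)\ge b,$$
because $L\ge200S^{1/3}\ge200$. ∎
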